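# Infinitely divisible graphs and exchangeable random measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Caron and Fox model a sparse network as a point process on $\mathbb R_+^2$ that is invariant under permutations of equal intervals. Recording only which pairs of unit intervals are linked turns such a network into a dense exchangeable graph. We ask which dense graphs arise in this way, and how much of the sparse model they retain. We show that they are exactly the exchangeable graphs that are infinitely divisible under merging of nodes and have no node linked to all others. We also describe them by explicit inequalities, and as limits of randomly aggregated finite graphs. Aggregation loses nothing in distribution: the binary graph at one resolution determines the law of the point process, and sparse graph convergence is equivalent to dense graph convergence of the aggregates. Finally, a smooth infinitely divisible graphon with values below one, on a connected $d$-dimensional latent space, must come from a completely random measure with at most $d$ components. For $d=1$ this characterizes the Caron–Fox model, up to leaves and isolated edges.

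*Keywords:* random graphs, exchangeability, infinite divisibility, graphon, graphex, completely random measure.

## 1. Introduction

Exchangeable network models come in two families. In the first, the graph is an exchangeable adjacency array. It is then a mixture of graphon models (Aldous, 1981; Hoover, 1979), and it is dense unless it has no edges. In the second, proposed by Caron and Fox (2014), the graph is an exchangeable point process $Z$ on $\mathbb R_+^2$. This family is described by a theorem of Kallenberg (1990) and contains sparse graphs. It is usually regarded as an enlargement of the first (Veitch and Roy, 2015; Borgs et al., 2018a).

There is also a map from the second family into the first. With $A_i=[i-1,i)$, set
$$\widetilde Z_{ij}=\mathbf 1\{Z(A_i\times A_j)>0\},\qquad i\ne j. \tag{1}$$
Caron and Fox use this array in one step of a proof (their Appendix A.3), where its denseness gives a lower bound on the number of edges of $Z$. It is also what one observes when nodes are pooled at random into groups and only the presence of links between groups is reported.

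We ask which exchangeable arrays are of the form (1), and whether the law of $Z$ can be recovered from that of $\widetilde Z$. For sequences, the analogous answer is classical. An i.i.d. sequence consists of the unit increments of a Lévy process exactly when its marginal law is infinitely divisible, and the process is then unique in law. For graphs, rows and columns must be divided simultaneously. Moreover, (1) discards all counts, although one interval may hold infinitely many nodes.

Our results are as follows.

- **Characterization.** The arrays (1) are the infinitely divisible arrays with no node linked to all others. It suffices to check that rows are divisible.
- **Limit theorem.** Among arrays with no such node, they are exactly the limits of finite graphs whose nodes are pooled at random into many groups.
- **Identifiability.** The law of $\widetilde Z$ determines the law of $Z$, with no moment conditions.
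- **Continuity.** The map (1) embeds the space of sparse graph limits homeomorphically in the space of dense graph limits.
- **Rigidity.** For graphons with values below one, smoothness or monotonicity forces both the exponential link function and the completely random measure (CRM) used by Caron and Fox.

The closest earlier work is that of Garuccio et al. (2023), who use the same merging rule. Assuming that each node carries a parameter that adds under merging, they derive the link function $1-e^{-\delta xy}$ from a functional equation. We assume no such parameter. In Theorem 9 its existence is part of the conclusion.

Section 2 collects background, and Section 3 defines the aggregation operations. Section 4 gives the general theory. Section 5 treats smooth and monotone graphons, and Section 6 discusses related work. The longer proofs are in the appendices.

## 2. Background

All graphs are undirected and have no self-edges. We write $[m]=\{1,\dots,m\}$.

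### 2.1 Exchangeable arrays

By an *array* we mean a random symmetric binary array $X=(X_{ij})_{i\neq j\in\mathbb N}$ whose law is invariant under simultaneous permutations of the indices. A *graphon* is a symmetric measurable function $\omega:\Omega^2\to[0,1]$ on a standard probability space $(\Omega,\pi)$. It generates an array as follows: draw $U_i$ i.i.d. from $\pi$, and link each pair $i,j$ independently with probability $\omega(U_i,U_j)$. Its *degree function* is $x\mapsto\int\omega(x,y)\pi(dy)$. Two graphons are *equivalent* if their arrays have the same law.

We use three standard facts (Diaconis and Janson, 2008; Lovász, 2012, Chapters 11 and 13).

- **(F1)** The laws of arrays form a compact convex set. Its extreme points are the laws generated by graphons, and every law is a mixture of these.
- **(F2)** Two graphons are equivalent if and only if they agree a.e. after composition with measure-preserving maps defined on $[0,1]$.
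- **(F3)** Graphons converge in the cut distance $\delta_\square$ if and only if their arrays converge in distribution. Random graphs of growing size converge to $\omega$ in probability under $\delta_\square$ if and only if their randomly relabelled adjacency matrices converge in distribution to the array of $\omega$. The graph on the first $k$ nodes of that array converges to $\omega$ almost surely.

### 2.2 Exchangeable graph measures

A *graph measure* is a symmetric simple point process $Z$ on $\mathbb R_+^2$ that is finite on bounded sets and has no points on the diagonal. It is *exchangeable* if, for each $h>0$, its law is unchanged when the intervals $[h(i-1),hi)$ are permuted in the same way on both axes. Let $Z_\alpha$ be its restriction to $[0,\alpha)^2$. Let $G_\alpha$ be the corresponding unlabelled graph without isolated nodes, with $N_\alpha$ nodes and $N_\alpha^{(e)}$ edges.

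Every exchangeable graph measure is a mixture of the following processes (Kallenberg, 2005, Theorem 9.24; Veitch and Roy, 2015). Start from a unit-rate Poisson process $(\theta_i,\vartheta_i)$ on $\mathbb R_+^2$, and independently:

1. link each pair $\theta_i,\theta_j$ with probability $M(\vartheta_i,\vartheta_j)$;
2. link each $\theta_i$ to *leaves*, placed on $\mathbb R_+$ by a Poisson process of rate $S(\vartheta_i)$;
3. add *isolated edges*, placed on $\{\theta<\theta'\}$ by a Poisson process of rate $I$.

The triple $\mathcal W=(I,S,M)$ is a *graphex* if the result is finite on bounded sets. We identify graphexes that generate the same law.

A graph measure is *uniformly labelled on $[0,k)$* if it is distributed as a random finite graph whose nodes are given i.i.d. uniform labels in $[0,k)$. This property passes to restrictions to $[0,\alpha)^2$ for $\alpha<k$. If $Z$ is exchangeable, every $Z_\alpha$ is uniformly labelled.

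We write $Z^n\to Z$ if $G^n_\alpha\to G_\alpha$ in distribution for every $\alpha$. This is the convergence of Veitch and Roy (2019). There are countably many finite graphs, so for uniformly labelled measures it is equivalent to total variation convergence of $Z_\alpha^n$ to $Z_\alpha$ for every integer $\alpha$.

### 2.3 Completely random measures

Let $\rho$ be a measure on $\mathbb R_+^r\setminus\{0\}$ with $\int\min(1,|w|)\rho(dw)<\infty$. The CRM with Lévy measure $\rho$ is $W=\sum_i w_i\delta_{\theta_i}$, where $(w_i,\theta_i)$ is a Poisson process with intensity $\rho(dw)d\theta$. Put $W^*_\alpha=W([0,\alpha))$. The infinitely divisible laws on $\mathbb R_+^r$ are those of $b+W_1^*$ with $b\in\mathbb R_+^r$ (Sato, 1999). Moreover,
$$nw\in\operatorname{supp}W_1^*\qquad\text{for all } w\in\operatorname{supp}\rho\cup\{0\},\ n=0,1,2,\dots \tag{2}$$
Indeed, with positive probability the small jumps have a small sum, and there are exactly $n$ other jumps, all close to $w$.

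The *Caron–Fox graph* takes $r=1$ and links $\theta_i$ and $\theta_j$ with probability $1-e^{-2w_iw_j}$. We omit the self-edges of the original model.

## 3. Aggregated network models

### 3.1 Block arrays

**Definition 1.** The *block array* of a graph measure $Z$ is $\widetilde Z$, given by (1).

If $Z$ is generated by a graphex $\mathcal W$, the features $\vartheta$ attached to each unit interval form independent unit-rate Poisson configurations on $\mathbb R_+$. Hence $\widetilde Z$ is generated by the following graphon on configurations:
$$\omega_{\mathcal W}(\xi,\eta)=1-\exp\Big(-I-\sum_{x\in\xi}S(x)-\sum_{y\in\eta}S(y)\Big)\prod_{x\in\xi,\,y\in\eta}\big(1-M(x,y)\big). \tag{3}$$
For the Caron–Fox graph this is equivalent to $1-e^{-2vv'}$, with $v$ and $v'$ distributed as $W_1^*$ (Caron and Fox, 2014, Section 4.3).

### 3.2 Merging and random quotients

To *merge* disjoint groups of nodes is to replace each group by one node, and to link two groups when some edge joins them. For an array $Y$, let $Y^{*n}$ be the result of merging consecutive groups of $n$ nodes.

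**Definition 2.** An array $Y$ is an *$n$th root* of $X$ if $Y^{*n}\overset d=X$. An array is *infinitely divisible* if it has roots of all orders. A graphon is infinitely divisible if its array is.

Let $G$ be a finite, possibly random, graph. Its *random quotient* $G/k$ is obtained by assigning the nodes independently and uniformly to $k$ classes and merging the classes. Empty classes are kept. Padded with zeros, $G/k$ is the block array of $G$ uniformly labelled on $[0,k)$.

### 3.3 Avoidance frequencies

For an array $X$ and a finite set $J\subset\mathbb N$, let
$$Q_J=\lim_{k\to\infty}\frac1k\,\#\{i\in[k]\setminus J:\ X_{ij}=0\text{ for all }j\in J\}.$$
In terms of the possibly random graphon in (F1), the law of large numbers gives
$$Q_J=\int\prod_{j\in J}\big(1-\omega(x,U_j)\big)\,\pi(dx)\quad\text{a.s.} \tag{4}$$
We call $X$ *proper* if $Q_{\{1\}}>0$ almost surely. Equivalently, almost surely no node is linked to all the others.

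## 4. General properties

### 4.1 Characterization of block arrays

**Theorem 3.** *For an array $X$, the following are equivalent.*

*(a) $X\overset d=\widetilde Z$ for an exchangeable graph measure $Z$.*

*(b) $X$ is proper and infinitely divisible.*

*(c) $X$ is proper and is the limit in distribution of random quotients $G^n/k_n$ of finite, possibly random, graphs, with $k_n\to\infty$.*

*(d) Almost surely, every $Q_J$ is positive, and for all disjoint finite sets $J\neq\emptyset$ and $K$,*
$$\sum_{L\subset J}(-1)^{|L|}\log Q_{K\cup L}\ \ge\ 0. \tag{5}$$

The first nontrivial case of (5) is $Q_{\{1,2\}}\ge Q_{\{1\}}Q_{\{2\}}$. Taken together, the inequalities are the classical criterion for a random set to be infinitely divisible under union (Matheron, 1975), applied to the neighbourhood of one node. They thus concern a single row of the array. The theorem says that this already allows all rows and columns to be divided at once, and that the limiting point process is locally finite.

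These two points are the subject of the next two theorems. All three theorems are proved in Appendix A.

**Theorem 4 (Roots).** *Fix $n\ge2$. An array $X$ has at most one $n$th root in distribution. It has one if and only if, almost surely, for all disjoint finite $J$ and $K$,*
$$\sum_{L\subset J}(-1)^{|L|}\,Q_{K\cup L}^{1/n}\ \ge\ 0. \tag{6}$$
*Suppose that (6) holds and that $X$ is generated by a graphon $\omega$, and let $U\sim\pi$. Then for every $m$ and a.e. $(y_1,\dots,y_m)$, the vector $(1-\omega(U,y_j))_{j\le m}$ is distributed as the coordinatewise product of $n$ i.i.d. vectors in $[0,1]^m$.*

**Theorem 5 (Compactness).** *Let $Z^n$ be uniformly labelled on $[0,k_n)$, with $k_n\to\infty$. Suppose that the block arrays of $Z^n$ converge in distribution to a proper array $X$. Then a subsequence of $(Z^n)$ converges to an exchangeable graph measure $Z$ with $\widetilde Z\overset d=X$.*

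### 4.2 Identifiability and convergence

**Theorem 6.** *Let $Z$ be an exchangeable graph measure.*

*(i) The law of $\widetilde Z$ determines the law of $Z$.*

*(ii) Let the graph measures $Z^n$ be exchangeable, or uniformly labelled on $[0,k_n)$ with $k_n\to\infty$. Then $Z^n\to Z$ if and only if their block arrays converge in distribution to $\widetilde Z$.*

**Proof.** The array built as in (1) from intervals of length $1/n$ is an $n$th root of $\widetilde Z$, so its law is determined by Theorem 4. For an off-diagonal dyadic square $C$, the count $Z(C)$ is the limit of the number of occupied dyadic subsquares of $C$ as the mesh tends to zero. The joint law of all such counts is therefore determined. These counts determine $Z$, which proves (i).

In (ii), total variation convergence of the restrictions implies convergence of the block arrays. For the converse, note that $\widetilde Z$ is proper by Theorem 3. If $Z^n$ is exchangeable, first restrict it to $[0,n)^2$. By Theorem 5, every subsequence has a further subsequence converging to an exchangeable graph measure whose block array has the law of $\widetilde Z$. By (i), that limit has the law of $Z$. ∎

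Borgs et al. (2019) call graphs $G^n$ with $e_n\to\infty$ edges *sampling convergent* to $\mathcal W$ if the following holds for every $\alpha$. Keeping each node with probability $\alpha/\sqrt{2e_n}$, and then deleting isolated nodes, gives graphs that converge in distribution to the graph $G_\alpha$ of $\mathcal W$.

**Corollary 7.**

*(i) (Lévy–Khintchine representation.) A graphon whose degree function is a.e. below one is infinitely divisible if and only if it is equivalent to $\omega_{\mathcal W}$ for some graphex $\mathcal W$. This graphex is unique.*

*(ii) The distance $\delta_\square(\omega_{\mathcal W},\omega_{\mathcal W'})$ is a metric on graphexes, and it metrizes their convergence.*

*(iii) Graphs $G^n$ with $e_n\to\infty$ are sampling convergent to $\mathcal W$ if and only if $G^n/\lceil\sqrt{2e_n}\rceil\to\omega_{\mathcal W}$ in probability under $\delta_\square$.*

*(iv) A graphex can be estimated, with almost sure consistency as $k\to\infty$, from the single binary matrix $(\widetilde Z_{ij})_{i,j\le k}$.*

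**Proof.** Each $\omega_{\mathcal W}$ is infinitely divisible by Theorem 3. Conversely, by the same theorem, the array of an infinitely divisible graphon as in (i) is a mixture of arrays of graphons $\omega_{\mathcal W}$. Its law is extreme, so almost all of these graphons are equivalent to it. Uniqueness, and part (ii), follow from Theorem 6 and (F3).

For (iii), label $G^n$ uniformly on $[0,k_n)$ with $k_n=\lceil\sqrt{2e_n}\rceil$. Restriction to $[0,\alpha)$ keeps each node with probability $\alpha/k_n$. Using $\alpha/\sqrt{2e_n}$ instead adds $\alpha^2(1/2-e_n/k_n^2)=o(1)$ edges in expectation. Now apply Theorem 6(ii) and (F3).

For (iv), fix a sequence of graphexes whose graphons (3) are dense among all graphons of that form. Choose the first one whose cut distance to the observed graph is within $1/k$ of the infimum. By (F3) the chosen graphons converge almost surely to $\omega_{\mathcal W}$, and (ii) applies. ∎

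### 4.3 Number of nodes

The growth of the sparse graph can be read explicitly from the dense one.

**Proposition 8.** *Let $Q_J$ be the avoidance frequencies of $\widetilde Z$, for an exchangeable graph measure $Z$. Let $Q_\infty$ be the limiting frequency of isolated nodes in $\widetilde Z$. Then for integers $m\geq 1$, with values in $[0,\infty]$,*
$$\frac{\mathbb E[N_m]}{m}=\mathbb E[-\log Q_{[m]}]\ \uparrow\ \mathbb E[-\log Q_\infty].$$

**Proof.** Condition on the graphex. Let $\eta$ be the union of the feature configurations of the first $m$ intervals, a Poisson process of rate $m$. By (3), (4) and the Poisson Laplace functional,
$$-\log Q_{[m]}=mI+\sum_{y\in\eta}S(y)+\int\Big(1-e^{-mS(x)}\prod_{y\in\eta}(1-M(x,y))\Big)dx.$$
Taking expectations and multiplying by $m$ gives
$$m^2I+m^2\!\int S+m\int\big(1-e^{-mS(x)-m\int M(x,y)dy}\big)dx.$$
These three terms are the expected numbers, in $G_m$, of endpoints of isolated edges, of leaves, and of points $\theta_i$. Finally, by (4) and dominated convergence, $Q_{[m]}$ decreases to the measure of the set where the degree function vanishes. That measure is $Q_\infty$. ∎

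For a given graphex, $\mathbb E[N_m]=O(m)$ therefore holds exactly when the block array has isolated nodes. For the Caron–Fox graph, $Q_\infty=e^{-\rho(\mathbb R_+)}$, so this is the distinction between finite and infinite activity.

## 5. Special cases

### 5.1 Smooth and monotone graphons

The graphon (3) lives on a space of point configurations, whereas statistical models usually have a latent space of low dimension. The two are compatible only in a very restricted way.

**Theorem 9.** *Let $\omega<1$ be a graphon on $(\Omega,\pi)$ that satisfies one of the following conditions.*

- *(S) $\Omega$ is a connected open subset of $\mathbb R^d$, $\pi$ has a positive density, and $\omega(\cdot,y)$ is of class $C^d$ for each $y$.*
- *(M) $\Omega$ is a Borel subset of $\mathbb R$ and $\omega$ is nondecreasing in each argument. In this case put $d=1$.*

*Then $\omega$ is infinitely divisible if and only if, almost everywhere,*
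$$\omega(x,y)=1-\exp\big\{-c-s^\top(v(x)+v(y))-2\,v(x)^\top B\,v(y)\big\}. \tag{7}$$
*Here $v$ maps $\pi$ to the law of $W_1^*$, for a CRM with Lévy measure $\rho$ on $\mathbb R_+^r$ and $0\le r\le d$. The constant $c$ is nonnegative, $B$ is symmetric, and $s^\top w\ge0$ and $w^\top Bw'\ge0$ for all $w,w'\in\operatorname{supp}\rho$.*

*The corresponding graph measure links the atoms $\theta_i,\theta_j$ of the CRM with probability $1-\exp(-2w_i^\top Bw_j)$. It gives $\theta_i$ leaves at rate $s^\top w_i$, and it has isolated edges at rate $c$.*

The proof is in Appendix C. Its main step shows that an infinitely divisible law cannot be spread smoothly over a curved surface.

In particular, the kernel $-\log(1-\omega)$ must have rank at most $d+1$. This excludes the product graphon $xy$ on $(0,1)$ and the logistic graphon $e^{x+y}/(1+e^{x+y})$ on $\mathbb R$, whatever the positive latent density. Neither is a limit of random quotients.

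### 5.2 The Caron–Fox graph

**Corollary 10.** *An exchangeable graph measure is a Caron–Fox graph if and only if its block array is generated by a graphon $\omega<1$ that satisfies (M) and whose degree function has essential infimum zero. The "if" part also holds under (S) with $d=1$.*

**Proof.** By Theorems 3 and 9, $\omega$ has the form (7) with $r\le1$, and we may take $s,B\ge0$. The degree function is a.e. at least $1-\mathbb E[e^{-c-sW_1^*}]$, so $c=0$ and $sv=0$. Multiplying the jumps by $\sqrt B$ gives $\omega=1-e^{-2v(x)v(y)}$, where $\rho=0$ is allowed. Theorem 6(i) then identifies the graph measure. Conversely, $1-e^{-2vv'}$ is monotone, and its degree function has essential infimum zero by (2). ∎

### 5.3 Stable process

Garuccio et al. (2023) obtain stable weights by requiring invariance under merging, within their additive model. For one-dimensional graphons, additivity need not be assumed.

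**Corollary 11.** *Let $\omega<1$ satisfy (M), or (S) with $d=1$. Assume that $\omega$ is not a.e. zero and that its degree function has essential infimum zero. Let $X$ be its array, and suppose that each $X^{*n}$ is generated by $1-(1-\omega)^{a_n}$ for some $a_n>0$. Then $X$ is the block array of a Caron–Fox graph with $\rho(dw)\propto w^{-1-\sigma}dw$ for some $\sigma\in(0,1)$.*

**Proof.** Put $\Lambda=-\log(1-\omega)$. By (F2), the kernels $\sum_{i,j\le n}\Lambda(x_i,y_j)$ and $a_n\Lambda(x,y)$ agree a.e. after measure-preserving maps. Dividing by $a_n$ shows that $1-e^{-\Lambda/a_n}$ generates an $n$th root of $X$. So $\omega$ is infinitely divisible, and $\Lambda=2v(x)v(y)$ as in Corollary 10.

Two nonnegative functions with the same tensor square agree a.e. The identity of kernels therefore gives $W_n^*\overset d=\sqrt{a_n}\,W_1^*$ for all $n$. Thus $W_1^*$ is strictly stable, nonnegative and nonconstant, and its Lévy measure has the stated form. ∎

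### 5.4 Block models and threshold graphs

An infinitely divisible graphon that is bounded away from one is a.e. constant. Indeed, by Theorem 4, $-\log(1-\omega(U,y))$ is bounded and infinitely divisible for a.e. $y$. It is therefore constant by (2), and symmetry finishes the argument. Among stochastic block models with probabilities below one, only the Erdős–Rényi graph is a block array.

The assumption $\omega<1$ in Theorem 9 cannot be dropped. The monotone graphon $\mathbf 1\{x+y>1\}$ on $[0,1]$ is equivalent to $\omega_{\mathcal W}$ with $I=S=0$ and $M(\vartheta,\vartheta')=\mathbf 1\{e^{-\vartheta}+e^{-\vartheta'}>1\}$, because $e^{-\min\xi}$ is uniform.

## 6. Discussion

Merging of nodes has been studied as a renormalization scheme. Following Garuccio et al. (2023), Milocco et al. (2024) use additive vector parameters, and Avena et al. (2026) study repeated aggregation of inhomogeneous random graphs with accumulating weights. That work follows a model toward coarser scales. We have asked when an arbitrary exchangeable graph can be followed toward finer ones. Models of the form (7) with $c=s=0$ and $B$ the identity were proposed by Todeschini et al. (2020) for overlapping communities.

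Levin and Chandrasekaran (2025) build a limit theory from random quotients. They fix the number of classes and keep normalized edge weights, and their limits are exchangeable random probability measures on the unit square. They also characterize families of weighted graphs that are consistent across all resolutions. In our setting the number of classes grows, the quotient is binary, and only one resolution is given.

Borgs et al. (2018b) metrize graphex convergence by the weak kernel metric, and determine when two graphexes generate the same process. Corollary 7 shows that the ordinary cut distance gives the same topology after the transformation (3), and that much less than the whole process identifies the graphex.

Our results are qualitative, and Corollary 7(iv) comes with no rate. We also do not know the least smoothness under which Theorem 9 holds.

## Appendix A: Proofs of the general properties

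### A.1 Proof of Theorem 4

Let $Y$ be an array with avoidance frequencies $Q^Y$, represented by a random graphon and latent variables. Fix a finite set $T$ of nodes. Given the graphon and the latent variables of $T$, the other nodes independently have no neighbour in $T$, each with probability $Q^Y_T$. Hence, in an infinite family of disjoint groups of $n$ nodes,
$$\text{the frequency of groups with no edge to }T\text{ is }(Q_T^Y)^n\quad\text{a.s.} \tag{8}$$

*Necessity.* Suppose $X=Y^{*n}$. By (8) and inclusion–exclusion, the left side of (6) is the frequency of nodes of $Y$ linked to every group in $J$ and to no group in $K$. It is therefore nonnegative.

*Uniqueness.* Let $Y^{[m]}$ be obtained from $Y$ by merging a disjoint family that consists of $m$ singletons and infinitely many groups of size $n$. Its law does not depend on which nodes are used, and $Y^{[0]}\overset d=Y^{*n}$.

Take a node $o$ outside all the groups, and let $T$ be the union of finitely many groups. Condition on the graphon and on all latent variables and edges not involving $o$. Then $o$ has no neighbour in $T$ with probability $Q_T^Y$. By (8), this is the $n$th root of a frequency read from $Y^{[m]}$.

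By inclusion–exclusion, the conditional law of the links from $o$ to the groups, given $Y^{[m]}$, is thus given by a formula that does not depend on the law of $Y$. So the law of $Y^{[m]}$ determines that of $Y^{[m+1]}$. By induction, the law of $Y^{*n}$ determines the law of $Y$ on any $m$ nodes.

*Sufficiency.* The map from the law of $Y$ to the law of $Y^{*n}$ is continuous and affine. Its image is compact and convex, and hence closed under mixtures. We may therefore assume that $X$ is generated by a fixed graphon $\omega$. Put
$$u=1-\omega,\qquad q(y_K)=\int\prod_{j\in K}u(x,y_j)\,\pi(dx).$$

By (6) and Möbius inversion, for a.e. $y\in\Omega^m$ there is a unique law on subsets of $[m]$ under which each $K$ is missed with probability $q(y_K)^{1/n}$. These laws are consistent in $m$. We can therefore attach binary marks $\varepsilon_j$ to an i.i.d. sequence $U_j\sim\pi$ so that
$$\Pr(\varepsilon_j=0\text{ for all }j\in K\mid U_1,U_2,\dots)=q(U_K)^{1/n}.$$

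The sequence $(U_j,\varepsilon_j)$ is exchangeable. By de Finetti's theorem it is i.i.d. given a random measure $\Gamma_\zeta$, which we parametrize by a uniform variable $\zeta\in[0,1]$. By the law of large numbers, the first marginal of $\Gamma_\zeta$ is a.s. $\pi$. Hence $\Gamma_\zeta(dy\times\{0\})=a(\zeta,y)\pi(dy)$ for a jointly measurable $a$ with values in $[0,1]$, and
$$\int_0^1\prod_{j\le m}a(z,y_j)\,dz=q(y_{[m]})^{1/n}\quad\text{for a.e. }y. \tag{9}$$

Let $\zeta_1,\dots,\zeta_n$ be i.i.d. uniform. Consider the bounded random elements $u(U,\cdot)$ and $\prod_i a(\zeta_i,\cdot)$ of $L^2(\pi)$. By (9), their inner products with any fixed function have the same moments, so the two elements have the same law. The transfer theorem (Kallenberg, 2002, Theorem 6.10) gives a measure-preserving map $\varphi:[0,1]^n\times[0,1]\to\Omega$ such that
$$u(\varphi(z,t),y)=\prod_{i\le n}a(z_i,y)\quad\text{for a.e. }(z,t,y). \tag{10}$$
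By Fubini's theorem, this proves the last assertion of Theorem 4.

By (10), the function $u(\varphi(z,t),\varphi(z',t'))$ agrees a.e. with a function free of $t$. By symmetry it also agrees a.e. with one free of $t'$. It therefore equals a.e. a symmetric function $F(z,z')$, and $1-F$ is equivalent to $\omega$. Fixing a typical $t'$, we have $F(z,z')=\prod_i a(z_i,\varphi(z',t'))$ a.e. Lemma 12 now gives
$$F(z,z')=\prod_{i,j\le n}\kappa(z_i,z_j')\quad\text{a.e.}$$
for a symmetric $\kappa$ with values in $[0,1]$. The graphon $1-\kappa$ generates an $n$th root of $X$. ∎

### A.2 Proof of Theorem 5

Fix $\ell\in\mathbb N$ and $\varepsilon>0$. Since $X$ is proper, we can choose $k>\ell$ such that
$$\ell\Pr(X_{12}=\dots=X_{1k}=1)=\ell\,\mathbb E[(1-Q_{\{1\}})^{k-1}]<\varepsilon.$$
Apply Lemma 13 to $Z^n_k$. For all large $n$, the graph $G_\ell^n$ has more than $m_0(k,\varepsilon)$ edges with probability at most $2\varepsilon$. Only finitely many graphs without isolated nodes have at most $m_0$ edges, so $(G^n_\ell)_n$ is tight.

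Along a diagonal subsequence, $G_\ell^n$ converges in distribution for every $\ell$. Then $Z_\ell^n$ converges in total variation to a uniformly labelled graph measure on $[0,\ell)$. These limits are consistent under restriction, so they define a graph measure $Z$. Uniform labelling makes $Z$ invariant under finite permutations of equal intervals, and hence exchangeable. Total variation convergence gives $\widetilde Z\overset d=X$. ∎

### A.3 Proof of Theorem 3

*(a) ⇒ (b).* The array $Y$ built from intervals of length $1/n$ is an $n$th root of $\widetilde Z$. On the event $Q_{\{1\}}=0$, (8) gives $Q^Y_{[n]}=0$. On this event, each of the $n$ subintervals of $A_2$ is a.s. linked to $A_1$, so $Z(A_1\times A_2)\ge n$. This holds for every $n$, and $Z$ is finite on bounded sets, so the event is null.

*(b) ⇒ (c).* Let $Y$ be an $n$th root of $X$. Let $G^n$ be the graph on its first $n^2$ nodes, and take $k_n=n$. Fix $m$ and put $n_\pm=n\pm\lceil n^{2/3}\rceil$. The sizes $s_1,\dots,s_m$ of the first $m$ classes are independent of $Y$. By Chebyshev's inequality, they all lie in $[n_-,n_+]$ with probability tending to one.

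By exchangeability, we may take class $i$ to be the first $s_i$ members of the $i$th of $m$ disjoint infinite lists of nodes. Merging the first $n$ members of each list instead gives a copy of $X$ on $[m]$. On the event above, both graphs lie between $Y^-$ and $Y^+$, the graphs obtained by merging the first $n_-$ and the first $n_+$ members.

By exchangeability again, the groups of size $n_-$ may be taken to be independent uniform subsets of the groups of size $n_+$. A given edge between two large groups then joins the two small groups with probability $(n_-/n_+)^2$. Hence
$$\Pr(Y^-\ne Y^+)\le\tbinom m2\big(1-(n_-/n_+)^2\big)\to0.$$

*(c) ⇒ (a).* Label $G^n$ uniformly on $[0,k_n)$ and apply Theorem 5.

*(b) ⇒ (d).* By (8) and a union bound,
$$1-Q_J^{1/n}\le\sum_{j\in J}\big(1-Q_{\{j\}}^{1/n}\big).$$
The right side tends to zero, so $Q_J>0$. When $J\ne\emptyset$ the signs in (6) sum to zero, so we may replace each $Q^{1/n}$ there by $n(Q^{1/n}-1)$. Letting $n\to\infty$ gives (5).

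*(d) ⇒ (b).* Fix $m$. For nonempty $J\subset[m]$, let $\lambda_J\ge0$ be the left side of (5) with $K=[m]\setminus J$. Möbius inversion gives
$$-\log Q_K=\sum_{J:\,J\cap K\neq\emptyset}\lambda_J\qquad\text{for }K\subset[m].$$
Select each $J$ independently with probability $1-e^{-\lambda_J/n}$, and take the union of the selected sets. This union misses $K$ with probability $Q_K^{1/n}$. The left side of (6) is the probability that it contains $J$ and misses $K$. So (6) holds for every $n$, and Theorem 4 applies. ∎

## Appendix B: Technical lemmas

**Lemma 12.** *Let $F:[0,1]^n\times[0,1]^n\to[0,1]$ be symmetric. Suppose that $F(z,z')=\prod_i f(z_i,z')$ a.e., for a measurable $f$ with values in $[0,1]$. Then $F(z,z')=\prod_{i,j}\kappa(z_i,z_j')$ a.e., for a symmetric measurable $\kappa:[0,1]^2\to[0,1]$.*

**Proof.** For $H:[0,1]^n\to[0,1]$, let $H_1$ be its integral over all coordinates but the first. If $H=h^{\otimes n}$ a.e. with $h\ge0$, then
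$$h=H_1\Big/\Big(\int H\Big)^{1-1/n}\quad\text{a.e.}, \tag{11}$$
with $h=0$ if $\int H=0$. Such a *tensor root* is thus unique, and it depends measurably on any parameters. It is at most one a.e., because $H$ is.

We claim that $H$ has a tensor root if and only if, for a.e. matrix $t\in[0,1]^{n\times n}$,
$$\prod_jH(t_{j\cdot})=\prod_jH(t_{\cdot j}), \tag{12}$$
where $t_{j\cdot}$ and $t_{\cdot j}$ are the rows and columns of $t$. Necessity is clear. For sufficiency, integrate out every row but the first, which gives $H(t_{1\cdot})(\int H)^{n-1}=\prod_jH_1(t_{1j})$.

By symmetry, $F(z,\cdot)$ has a tensor root for a.e. $z$. Writing (12) for it, we get
$$\prod_i\Big[\prod_jf(z_i,t_{j\cdot})\Big]=\prod_i\Big[\prod_jf(z_i,t_{\cdot j})\Big]\quad\text{for a.e. }(z,t).$$
For fixed $t$, both sides are tensor powers in $z$. By uniqueness of tensor roots, $f(x,\cdot)$ satisfies (12) for a.e. $x$. Hence $f(x,z')=\prod_j\kappa(x,z'_j)$ a.e., with $\kappa$ given by (11).

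Finally, symmetry of $F$ gives $\prod_{i,j}\kappa(z_i,z_j')=\prod_{i,j}\kappa(z_j',z_i)$ a.e. Taking tensor roots in $z$ and then in $z'$ shows that $\kappa$ is a.e. symmetric. ∎

**Lemma 13.** *For every integer $k\ge2$ and every $\varepsilon>0$, there is $m_0=m_0(k,\varepsilon)$ with the following property. If $Z$ is uniformly labelled on $[0,k)$ and $\ell\in[k]$, then*
$$\Pr\big(N^{(e)}_\ell>m_0\big)\le\ell\Pr\big(\widetilde Z_{12}=\dots=\widetilde Z_{1k}=1\big)+\varepsilon.$$

**Proof.** Choose integers $a$ and $b$ with $k^2(1-k^{-2})^a\le\varepsilon$ and $2ak(1-1/k)^b\le\varepsilon$. Put $m_0=2ab$. Call an interval $A_i$ *full* if it is linked to the other $k-1$ intervals. Condition on the unlabelled graph. It suffices to show that, outside an event of probability $\varepsilon$, the inequality $N_\ell^{(e)}>m_0$ forces one of $A_1,\dots,A_\ell$ to be full.

If the graph has $a$ disjoint edges, each pair of intervals is unlinked with probability at most $(1-k^{-2})^a$. All intervals are then full with probability at least $1-\varepsilon$.

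Otherwise, the endpoints of a maximal matching form a set $\mathcal C$ of fewer than $2a$ nodes that meets every edge. With probability at least $1-\varepsilon$, every node of $\mathcal C$ of degree at least $b$ has a neighbour in every interval. If $N_\ell^{(e)}>2ab$, some node of $\mathcal C$ with label in $[0,\ell)$ has degree at least $b$. Its interval is then full. ∎

A *$\sigma$-ideal* is a family of Borel sets that is closed under countable unions and Borel subsets. The next lemma is in the spirit of zero–one laws for infinitely divisible measures (Janssen, 1982) and of the positive correlation of increasing events (Harris, 1960).

**Lemma 14.** *Let $V$ be an infinitely divisible random vector in $\mathbb R_+^m$. Let $\mathcal I$ and $\mathcal I'$ be translation-invariant $\sigma$-ideals on $\mathbb R^m$. If the law of $V$ is carried by $C\cup C'$, with $C\in\mathcal I$ and $C'\in\mathcal I'$, then it is carried by a single member of $\mathcal I$ or of $\mathcal I'$.*

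**Proof.** By taking countable unions, enlarge $C$ and $C'$ so that they maximize $\Pr(V\in\cdot)$ over their ideals. Since $C\cup(C-a)\in\mathcal I$, maximality gives
$$\Pr(V\notin C,\ V+a\in C)=0\quad\text{for every }a\in\mathbb R^m, \tag{13}$$
and likewise for $C'$. Suppose that both $\{V\notin C\}$ and $\{V\notin C'\}$ have positive probability.

Write $V=V_\varepsilon+R_\varepsilon$, where $V_\varepsilon$ is the sum of the jumps of norm greater than $\varepsilon$. Put
$$f(a)=\Pr(a+R_\varepsilon\notin C),\qquad g(a)=\Pr(a+R_\varepsilon\notin C').$$
By hypothesis, $f(V_\varepsilon)+g(V_\varepsilon)\le1$ a.s. By martingale convergence, as $\varepsilon\downarrow0$ the two terms tend to the indicators of $\{V\notin C\}$ and $\{V\notin C'\}$. Fix $\varepsilon$ so small that each term exceeds $1/2$ with positive probability.

Let $V'_\varepsilon$ be an independent copy of $V_\varepsilon$. By (13) and Fubini's theorem, almost surely
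$$f(V_\varepsilon+V_\varepsilon')\ge f(V_\varepsilon),\qquad g(V_\varepsilon+V'_\varepsilon)\ge g(V_\varepsilon').$$
So $f+g>1$ at $V_\varepsilon+V_\varepsilon'$ with positive probability. But $V_\varepsilon$ and $V_\varepsilon+V_\varepsilon'$ are compound Poisson with the same jump distribution, so their laws have the same null sets. This is a contradiction. ∎

**Lemma 15.** *Let $\Omega\subset\mathbb R^d$ be open and connected, and let $\pi$ have a positive density on $\Omega$. Let $V:\Omega\to\mathbb R_+^m$ be of class $C^d$. If the law $\mu$ of $V$ under $\pi$ is infinitely divisible, then $V(\Omega)$ lies in an affine subspace of dimension at most $d$.*

**Proof.** Let $r\le d$ be the maximal rank of $DV$. If $r=0$ then $V$ is constant, so assume $r\ge1$. Let $O$ be the open set where the rank is $r$. Below, a *manifold* is an embedded $r$-dimensional $C^1$ submanifold of $\mathbb R^m$, and $\mathcal H^r$ is Hausdorff measure. We use three facts.

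1. By the constant rank theorem, $O$ is a countable union of connected open sets $O_i$ such that $V$ is a submersion of $O_i$ onto a manifold $\Sigma_i$. The preimage in $O$ of an $\mathcal H^r$-null set is therefore $\pi$-null.
2. The $\sigma$-compact set $C_0=V(\Omega\setminus O)$ is $\mathcal H^r$-null. Indeed, for a $C^k$ map on an open subset of $\mathbb R^d$ and an integer $\nu<d$, the image of the set where the rank is at most $\nu$ is $\mathcal H^{\nu+(d-\nu)/k}$-null (Federer, 1969, Theorem 3.4.3). Take $\nu=r-1$ and $k=d-r+1$.
3. Two manifolds have the same tangent space at $\mathcal H^r$-almost every common point. Indeed, at a density point of their intersection, every tangent direction is a limit of directions of chords within the intersection.

*The tangent space is constant on $O$.* For a Borel set $\Theta$ of $r$-dimensional subspaces, let $\mathcal I_\Theta$ consist of the Borel sets $C$ such that
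$$\mathcal H^r\{z\in C\cap\Sigma:\ T_z\Sigma\in\Theta\}=0\quad\text{for every manifold }\Sigma.$$
This is a translation-invariant $\sigma$-ideal, and it contains $C_0$. Put
$$C_\Theta=\bigcup_i\{z\in\Sigma_i:T_z\Sigma_i\in\Theta\}.$$
By fact 3, $C_\Theta\in\mathcal I_{\Theta^c}$ and $C_0\cup C_{\Theta^c}\in\mathcal I_\Theta$. These two sets cover $V(\Omega)$. By Lemma 14, $\mu$ is carried by a member of $\mathcal I_\Theta$ or of $\mathcal I_{\Theta^c}$.

In the first case, fact 1 shows that $\{x\in O:\operatorname{im}DV(x)\in\Theta\}$ is $\pi$-null. In the second case the same holds with $\Theta^c$. Now $x\mapsto\operatorname{im}DV(x)$ is continuous on $O$. If it took two values, a small ball $\Theta$ around one of them would give both sets positive measure. It is therefore a constant subspace $T$.

*The image lies in one translate of $T$.* Each $\Sigma_i$ lies in a translate of $T$. Apply Lemma 14 to the ideal of $\mathcal H^r$-null sets and the ideal of Borel subsets of countable unions of translates of $T$. By fact 1, no $\mathcal H^r$-null set carries $\mu$. So countably many translates of $T$ carry $\mu$.

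Let $\ell$ be a linear functional that vanishes on $T$. Outside a null set, $\ell\circ V$ takes countably many values. If its gradient were nonzero at some point, all its level sets near that point would be null, which is impossible. Since $\Omega$ is connected, $\ell\circ V$ is constant. ∎

## Appendix C: Proof of Theorem 9

*Sufficiency.* Construct $Z$ from the CRM as described in the theorem. It is exchangeable. Given $W$, the expected number of edges of $Z_\alpha$ is at most
$$c\alpha^2/2+\alpha s^\top W_\alpha^*+W_\alpha^{*\top}BW^*_\alpha<\infty,$$
so $Z$ is a graph measure. Given $W$, the entries $\widetilde Z_{ij}$, $i<j$, are independent. Their success probabilities are given by (7), with $W(A_i)$ and $W(A_j)$ in place of $v(x)$ and $v(y)$. Hence $\omega$ generates $\widetilde Z$, and it is infinitely divisible by Theorem 3.

*Necessity.* Let $\omega$ be infinitely divisible, and put $\Lambda=-\log(1-\omega)$.

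*Step 1: finitely many columns span at most $d$ dimensions.* Take logarithms in the last assertion of Theorem 4. For a.e. $(y_1,\dots,y_m)$, the map
$$V(x)=(\Lambda(x,y_1),\dots,\Lambda(x,y_m))$$
has an infinitely divisible law on $\mathbb R_+^m$. We claim that this law is carried by an affine subspace of dimension at most $d$. Under (S) this is Lemma 15.

Under (M), the range of $V$ is totally ordered in the coordinatewise order, and so is the support of its law. Suppose that the support of the Lévy measure of $V$ contains two non-proportional vectors $w$ and $w'$. Then $w_iw_j'<w_jw_i'$ for some $i,j$. There are thus positive integers $n,n'$ with $nw_i<n'w'_i$ and $nw_j>n'w_j'$. By (2), the support of $V$ then contains two incomparable points, a contradiction. The Lévy measure therefore lives on a ray, and $V$ lives on a line.

*Step 2: the kernel is affine in each argument.* Call $(y_1,\dots,y_m)$ *free* if the functions $1,\Lambda(\cdot,y_1),\dots,\Lambda(\cdot,y_m)$ are linearly independent modulo $\pi$-null sets. This is a measurable condition, since it says that their Gram matrix with weight $\exp(-\sum_j\Lambda(\cdot,y_j))$ is nonsingular. Let $r$ be the largest $m\ge0$ for which the free tuples have positive measure. By Step 1, $r\le d$.

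By Fubini's theorem, we can fix a free $r$-tuple such that $V$ is infinitely divisible and $(y_1,\dots,y_r,y)$ is not free for a.e. $y$. Write $V=b+v$, where $v$ has the law of $W_1^*$ for a CRM with Lévy measure $\rho$. Put $\bar v=(1,v)$. Then $\Lambda(x,y)=\bar v(x)^\top g(y)$ a.e. for a measurable function $g$. By symmetry,
$$\bar v(x)^\top g(y)=g(x)^\top\bar v(y)\quad\text{a.e.}$$

Choose $r+1$ points $x$ at which this holds for a.e. $y$ and whose vectors $\bar v(x)$ are linearly independent. Solving the resulting linear system gives $g=\Xi\bar v$ a.e., for a constant matrix $\Xi$. This matrix is symmetric, because $\Lambda$ is symmetric and the coordinates of $\bar v$ are linearly independent. Writing
$$\Xi=\begin{pmatrix}c&s^\top\\ s&2B\end{pmatrix}$$
gives (7).

*Step 3: signs.* Since $\Lambda\ge0$, continuity and (2) give
$$c+n\,s^\top w+n'\,s^\top w'+2nn'\,w^\top Bw'\ge0$$
for all $w,w'\in\operatorname{supp}\rho\cup\{0\}$ and all integers $n,n'\ge0$. Taking $n=n'=0$ gives $c\ge0$. Taking $n'=0$ and $n\to\infty$ gives $s^\top w\ge0$. Taking $n=n'\to\infty$ gives $w^\top Bw'\ge0$.

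By Theorem 6(i), the graph measure constructed in the first paragraph is, in law, the only one with this block array. ∎
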